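# LARGE AND MODERATE DEVIATIONS OF THE GRADE ESTIMATOR OF KULLBACK–LEIBLER INFORMATION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error probabilities of Mielniczuk's rank histogram estimator of the Kullback–Leibler information number are evaluated on the logarithmic scale. The two samples are independent and of size $n$, and the number $k$ of cells satisfies $k\to\infty$, $k=o(n)$. If the grade density has a finite essential supremum $G_0$, an error larger than $\varepsilon$ has probability $\exp\{-(1+o(1))\,\varepsilon\log(1+1/G_0)\,n/\log k\}$. If it is unbounded with finite entropy, the exponent is of smaller order and is determined up to an arbitrarily small change of $\varepsilon$. The exact exponential rate of underestimation is also found. For nonconstant grade densities of bounded variation and $k\log k=o(n)$, the passage of the upper tail to the Gaussian zone is described. Bounds of Bahadur type for other estimators are given.

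**1. Introduction.** Consider distribution functions $F_1$ and $F_2$ on the line. Throughout, $F_1$ is continuous and $F_2\ll F_1$. If $Y$ has distribution $F_2$, the law $G$ of $F_1(Y)$ has a density $g$ on $[0,1]$, the *grade density*. With $\varphi(x)=x\log x$, the Kullback–Leibler information number is

$$I=\mathrm{KL}(F_2,F_1)=\int_0^1\varphi(g(u))\,du .$$

We put $G_0=\operatorname{ess\,sup}g$ and $\kappa=\log(1+1/G_0)$, so that $\kappa=0$ when $g$ is unbounded.

Mielniczuk [11] estimated $I$ by the truncated entropy of a rank histogram with $k$ cells. His Theorem 2.1 gives strong consistency for bounded $g$, under conditions which force $k=o(\sqrt n)$ and tie the truncation level to $k$. Wang, Kulkarni and Verdú [16] gave a strong consistency theorem for essentially the same statistic without truncation; see [14] for other data-dependent partitions.

For the probability of a given error, only upper bounds seem to be available. An exponential bound for a variant with one known distribution is given in [6], under a boundedness condition on the density ratio. A concentration bound under tail conditions is given in [10]. Stein and de Frutos [15] obtain an exponent of order $n\varepsilon^2/k^2$ for a related rank statistic, with a Lipschitz function in place of $\varphi$. Exact exponents for divergence statistics on nonrandom partitions are known under the null hypothesis ([3], [5], [13]).

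We determine the error probabilities of the estimator of [11] itself. The main result, in Section 2, shows that for independent samples, finite $I$, $k\to\infty$ and $k=o(n)$,

$$\lim_{n\to\infty}\frac{\log k}{n}\log P\big(|\widehat{\mathrm{KL}}-I|>\varepsilon\big)=-\varepsilon\log(1+1/G_0). \tag{1.1}$$

Thus boundedness of $g$, which is not needed for consistency, is necessary and sufficient for the speed $n/\log k$. The theorem also describes the slower speeds that occur for unbounded $g$, and gives the exact exponent of the lower tail, whose speed is $n$.

Overestimation is caused by long gaps in the first sample. In Section 3 we show, for $g$ of bounded variation, that this effect overtakes Gaussian fluctuations at errors of order $1/\log k$. Section 4 contains lower bounds for other estimators.

The comparison with a histogram of the unobservable grades is taken from [11], and the change of measure argument from Bahadur [2]. Deviations produced by a few exceptional terms are familiar from Nagaev's work on sums [12] and from the chi-square statistic [13].

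Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be i.i.d. samples from $F_1$ and $F_2$. They are independent of each other unless we say otherwise. Let $F_n^1$ be the empirical distribution function of the first sample. Divide $[0,1]$ into $A_1=[0,1/k]$ and $A_i=((i-1)/k,i/k]$, $2\le i\le k$. Put

$$\hat p_i=n^{-1}\#\{j: F_n^1(Y_j)\in A_i\},\qquad \hat g_n=k\hat p_i\ \text{ on } A_i,$$

$$\widehat{\mathrm{KL}}=\int_{\{\hat g_n\ge a_n\}}\varphi(\hat g_n),\qquad T_n=\int_0^1\varphi(\hat g_n)=\sum_i\hat p_i\log(k\hat p_i).$$

Our standing assumption on $k=k_n$ and $a_n$ is

$$k\to\infty,\qquad \ell:=n/k\to\infty,\qquad 0\le a_n\to0. \tag{1.2}$$

For large $n$ we have

$$0\le\widehat{\mathrm{KL}}-T_n\le|\varphi(a_n)|. \tag{1.3}$$

The Lebesgue measure of a set $A$ is denoted by $|A|$, and $\mathrm{KL}(\nu,\mu)$ is also used for probability measures. Standard facts on relative entropy and Sanov's theorem may be found in [7].

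**2. Consistency and large deviations of the estimator.** Put $U_j=F_1(X_j)$ and $V_j=F_1(Y_j)$. Almost surely these variables are ordered in the same way as the observations. The $U_j$ have the uniform law $Q$, and the $V_j$ have the law $G$. Their empirical laws are denoted by $Q_n$ and $G_n$.

Let $U_{(0)}=0$, $U_{(n+1)}=1$, $n_0=0$ and $n_i=\lfloor i\ell\rfloor+1$ for $1\le i\le k$. Define

$$C_i=[U_{(n_{i-1})},U_{(n_i)}),\qquad \xi_i=k|C_i| .$$

Then $\hat p_i=G_n(C_i)$. The vector $(|C_i|)$ has a Dirichlet law whose parameters $n_i-n_{i-1}$ differ from $\ell$ by at most 1. Since $P(|C_i|>x)=P(\mathrm{Bin}(n,x)<n_i-n_{i-1})$, Chernoff's bounds give

$$P(\xi_i>y)\le\exp\{-\ell(y-1-\log y)\},\qquad y\ge1, \tag{2.1}$$

$$P(|\xi_i-1|>x)\le C\exp(-c\ell x^2),\qquad 0\le x\le B, \tag{2.2}$$

where $c,C>0$ depend only on $B$.

We use two further known results. Dirichlet vectors are negatively associated [9], so that for every monotone $f$

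$$\log \mathrm E\exp\sum_if(\xi_i)\le\sum_i\big(\mathrm Ee^{f(\xi_i)}-1\big). \tag{2.3}$$

If $\tilde p$ is the empirical law of $n$ independent draws from a law $p$ on $K$ points, then $\mathrm E\exp\{tn\mathrm{KL}(\tilde p,p)\}\le(1-t)^{1-K}$ for $0\le t<1$ (Agrawal [1]). In particular,

$$P(\mathrm{KL}(\tilde p,p)>x)\le2^Ke^{-nx/2}. \tag{2.4}$$

Given $z\ge1$, call $C_i$ *long* if $\xi_i>z$ and *short* otherwise. Put

$$\Lambda_n=\sum_{\text{long}}|C_i|,\qquad S_n=\sum_{\text{long}}\hat p_i\log\xi_i .$$

We start with a deterministic comparison.

LEMMA 1. *Let $\tilde g$ be the histogram of $V_1,\dots,V_n$ on $K$ equal bins, $\tilde T=\int\varphi(\tilde g)$ and $\rho=2k/K$. For every $\lambda>0$,*

$$T_n\le\Big(1+\frac1\lambda\Big)\tilde T+\frac1\lambda\log\Big(1+\frac1k\sum_{\text{short}}(\xi_i+\rho)^{1+\lambda}\Big)+S_n+\rho .$$

Proof. Draw a point from $G_n$. The index of its cell $C_i$ has Shannon entropy $\log k-T_n$, and the index of its bin has entropy $\log K-\tilde T$. The cell $C_i$ meets at most $K|C_i|+2=(K/k)(\xi_i+\rho)$ bins. The chain rule for entropy therefore gives

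$$T_n\le\tilde T+\sum_i\hat p_i\log(\xi_i+\rho).$$

The long cells contribute at most $S_n+\rho$ to the sum. On each bin let $h$ be the maximum of 0 and of the numbers $\log(\xi_i+\rho)$ for the short cells meeting that bin. The short cells contribute at most

$$\int h\,dG_n=\int h\tilde g\le\frac1\lambda\Big(\tilde T+\log\int e^{\lambda h}\Big),$$

by the variational inequality for relative entropy. The bins meeting $C_i$ have total length at most $(\xi_i+\rho)/k$. Hence $\int e^{\lambda h}\le1+k^{-1}\sum_{\text{short}}(\xi_i+\rho)^{1+\lambda}$. ∎

LEMMA 2. *Let $0<\gamma_n\to0$ and $z=\log(1/\gamma_n)$.*

(a) *For $0<c<1$ we have $\log\mathrm E\exp(cn\Lambda_n)=o(n\gamma_n)$.*

(b) *For $\eta,\lambda>0$ there is $c_1>0$ such that, for large $n$,*

$$P\Big(\frac1k\sum_i\xi_i^{1+\lambda}\mathbf 1\{1+\eta<\xi_i\le z\}>1\Big)\le\exp(-c_1n/z^\lambda).$$

Proof. (a) Take $c<c'<1$. For large $n$, (2.1) gives $P(\xi_i>y)\le e^{-c'\ell y}$ for all $y\ge z$. Integration by parts yields

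$$\mathrm E[e^{c\ell\xi_i};\xi_i>z]\le\frac{c'}{c'-c}\,\gamma_n^{(c'-c)\ell}=o(\gamma_n).$$

Now apply (2.3) to $cn\Lambda_n=\sum c\ell\xi_i\mathbf 1\{\xi_i>z\}$.

(b) Choose $c>0$ with $y-1-\log y\ge3cy$ for $y\ge1+\eta$. The function $f(y)=\min(y,z)^{1+\lambda}\mathbf 1\{y>1+\eta\}$ is nondecreasing, and $f(y)\le z^\lambda y$. Put $\theta=c/z^\lambda$. Once $c\ell\ge1+\lambda$, the inequality $e^x-1\le xe^x$ and (2.1) give

$$\mathrm Ee^{\theta\ell f(\xi_i)}-1\le\theta\ell\,\mathrm E[e^{2c\ell\xi_i};\xi_i>1+\eta]\le3\theta\ell e^{-c\ell}.$$

By (2.3) and Markov's inequality, the probability in (b) is at most $\exp\{-\theta n(1-3e^{-c\ell})\}$. ∎

The next lemma reduces overestimation to the long cells.

LEMMA 3. *Let $I<\infty$, $\gamma_n=O(1/\log k)$, $n\gamma_n\to\infty$ and $z=\log(1/\gamma_n)$. Whatever the dependence between the two samples, for every $\varepsilon>0$*

$$(n\gamma_n)^{-1}\log P(T_n>I+S_n+\varepsilon)\to-\infty .$$

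Proof. Take $K=k\lceil\min(k,\sqrt\ell)\rceil$ in Lemma 1. Then $\rho\to0$, $K=o(n)$ and $\log K\le2\log k$. We first show that for every $\eta>0$

$$\frac{\log K}{n}\log P(\tilde T>I+\eta)\to-\infty. \tag{2.5}$$

Let $g_K\le K$ be obtained by averaging $g$ over the bins. Then

$$\tilde T=\int\tilde g\log(\tilde g/g_K)+\int\log g_K\,dG_n .$$

By (2.4), the first term exceeds $\eta/2$ with probability at most $2^Ke^{-n\eta/4}$.

For the second term, Jensen's inequality gives $\int\varphi(g_K)\le I$ and, for $B>1$,

$$\int_{\{g_K>B\}}g_K\log^2g_K\le\log K\int_{\{g_K>B\}}\varphi(g).$$

Since $|\{g_K>B\}|\le1/B$ and $\varphi(g)$ is integrable, it follows that $\int g_K\log^2g_K=o(\log K)$. Fix $A>0$ and put $\theta=A/\log K$. By Taylor's formula,

$$\int g_K^{1+\theta}\le1+\theta I+\tfrac12e^A\theta^2\int g_K\log^2g_K=1+\theta I+o(\theta).$$

Thus the second term exceeds $I+\eta/2$ with probability at most $\exp\{-n\theta(\eta/2-o(1))\}$. As $A$ is arbitrary, (2.5) follows.

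Fix $\eta$ and $\lambda$. Since $z^\lambda\gamma_n\to0$, the events in (2.5) and in Lemma 2(b) both have probabilities of the required order. Outside them, when $\rho\le\eta$, the argument of the logarithm in Lemma 1 is at most $3(1+2\eta)^{1+\lambda}$. Hence

$$T_n-S_n\le(1+1/\lambda)(I+3\eta)+\lambda^{-1}\log3+\eta .$$

This is less than $I+\varepsilon$ if $\lambda$ is large and $\eta$ is small. ∎

For bounds in the opposite direction, we regard $T_n$ as a function of the points $U_j,V_j$.

LEMMA 4. *Consider nonrandom configurations, along a sequence of $n$ tending to infinity, such that $Q_n\to\mu$ and $G_n\to\nu$ weakly, with $\mu$ atomless. Let $\mathcal J_n$ be a finite, possibly empty, family of disjoint intervals containing no $U_j$, with $G_n(\bigcup\mathcal J_n)\to0$. Then*

$$\liminf\Big(T_n-\sum_{J\in\mathcal J_n}G_n(J)\log\big(kG_n(J)\big)\Big)\ge\mathrm{KL}(\nu,\mu).$$

Proof. All the $V_j$ lying in one interval $J$ are counted in the same cell. Let $g_n^*$ be the part of $\hat g_n$ contributed by the points outside $\bigcup\mathcal J_n$. Since $\varphi(x+y)\ge\varphi(x)+\varphi(y)$, the expression in parentheses is at least $\int\varphi(g_n^*)$.

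The distribution function of $Q_n$ converges uniformly to the continuous distribution function $F$ of $\mu$. Binning moves mass by at most $1/k$, and $\int g_n^*\to1$. So $g_n^*(u)\,du$ converges weakly to the image $\nu'$ of $\nu$ under $F$. Lower semicontinuity gives $\liminf\int\varphi(g_n^*)\ge\mathrm{KL}(\nu',Q)$.

If the last number is finite, then $\nu'$ is atomless, so $\nu$ does not charge the intervals on which $F$ is constant. The quantile function of $\mu$ then carries $\nu'$ to $\nu$ and $Q$ to $\mu$. Hence $\mathrm{KL}(\nu,\mu)\le\mathrm{KL}(\nu',Q)$. ∎

For unbounded $g$ the exponent is expressed through

$$\beta_k(\varepsilon)=\inf\Big\{\sum_{J\in\mathcal J}|J|:\ \sum_{J\in\mathcal J}G(J)\log(k|J|)\ge\varepsilon\Big\}, \tag{2.6}$$

where $\mathcal J$ runs over finite families of disjoint subintervals of $[0,1]$, each of length at least $1/k$. We also need the Neyman–Pearson function $N(\delta)=\inf\{|A|:G(A)\ge\delta\}$.

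LEMMA 5. *If $I<\infty$ and $\varepsilon>0$, then, as $k\to\infty$,*

$$\beta_k(\varepsilon)\ge N(\varepsilon/\log k)=k^{-o(1)},\qquad \beta_k(\varepsilon)\log k\to\varepsilon/G_0 .$$

Proof. The inequality follows from $\log(k|J|)\le\log k$. If $|A|\le\delta\le G(A)$, Jensen's inequality gives $\delta\log(\delta/|A|)\le\int_A|\varphi(g)|$. The right-hand side tends to 0 with $\delta$, uniformly in $A$. Thus $N(\delta)\ge\delta e^{-o(1/\delta)}$, which gives $N(\varepsilon/\log k)=k^{-o(1)}$.

Next, $N(\delta)\ge\delta/G_0$, so $\beta_k(\varepsilon)\log k\ge\varepsilon/G_0$. Take a Lebesgue point $u\in(0,1)$ with $g(u)=h>0$, and $\varepsilon''>\varepsilon$. The interval $J$ with centre $u$ and length $\varepsilon''/(h\log k)$ satisfies $G(J)\log(k|J|)\to\varepsilon''$. Hence $\limsup\beta_k(\varepsilon)\log k\le\varepsilon''/h$. Let $\varepsilon''\to\varepsilon$ and $h\to G_0$. ∎

Finally, for laws $\mu,\nu$ on $[0,1]$ and $t\ge0$, put

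$$D(\mu,\nu)=\mathrm{KL}(\mu,Q)+\mathrm{KL}(\nu,G),\qquad R(t)=\inf\{D(\mu,\nu):\mathrm{KL}(\nu,\mu)\le t\}.$$

THEOREM 2.1. *Assume* (1.2).

(i) *$\widehat{\mathrm{KL}}\to I$ a.s. This holds also for $I=\infty$, and for any dependence between the two samples.*

*In the remaining parts the samples are independent.*

(ii) *If $I<\infty$, then for every $\varepsilon>0$*

$$\frac{\log k}{n}\log P(\widehat{\mathrm{KL}}>I+\varepsilon)\to-\kappa\varepsilon .$$

(iii) *If $I<\infty$ and $G_0=\infty$, then for all $0<\varepsilon'<\varepsilon<\varepsilon''$*

$$(1-o(1))\,n\beta_k(\varepsilon')\le-\log P(\widehat{\mathrm{KL}}>I+\varepsilon)\le(1+o(1))\,n\beta_k(\varepsilon'').$$

(iv) *If $0<t<I\le\infty$, then $0<R(t)<\infty$ and*

$$n^{-1}\log P(\widehat{\mathrm{KL}}\le t)\to-R(t).$$

Remark 2.1. Since $\widehat{\mathrm{KL}}\ge0$ for large $n$, part (iv) shows that underestimation is negligible in comparison with overestimation. So (ii) and (iii) hold also for the event $|\widehat{\mathrm{KL}}-I|>\varepsilon$. This gives (1.1).

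Proof. We prove the statements for $T_n$. They pass to $\widehat{\mathrm{KL}}$ by (1.3); in (iv) this uses the continuity of $R$ shown below.

*Part* (i). The Glivenko–Cantelli theorem and Lemma 4 give $\liminf T_n\ge I$ a.s. For $I<\infty$ apply Lemma 3 with $\gamma_n=n^{-1/2}$. By (2.1), for large $n$ a long cell exists with probability at most $kn^{-\ell/4}$. Thus

$$P(T_n>I+\varepsilon)\le e^{-\sqrt n}+kn^{-\ell/4}$$

for large $n$, and the Borel–Cantelli lemma applies.

*Part* (ii), *upper bound for bounded $g$.* Take $\gamma_n=1/\log k$, and let $M$ be the number of $V_j$ in long cells. Then $nS_n\le M\log k$. Given the first sample, $M$ is binomial with success probability at most $G_0\Lambda_n$. For $0<s<\kappa$ we have $G_0(e^s-1)<1$, so Lemma 2(a) gives

$$\mathrm Ee^{sM}\le\mathrm E\exp\{G_0(e^s-1)n\Lambda_n\}=e^{o(n/\log k)} .$$

Hence $P(S_n>\varepsilon')\le\exp\{-(s\varepsilon'-o(1))n/\log k\}$ for $0<\varepsilon'<\varepsilon$. Apply Lemma 3, and let $s\to\kappa$, $\varepsilon'\to\varepsilon$.

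*Part* (ii), *lower bound for bounded $g$.* Let $\varepsilon''>\varepsilon$, and choose $\delta\sim\varepsilon''/\log k$ with $n\delta$ an integer. Let $J$ be an interval of length $\delta/(1+h)$ centred at a Lebesgue point where $g=h>0$. Then $p=G(J)\sim h\delta/(1+h)$.

Consider the event that $J$ contains no $U_j$ and exactly $n\delta$ of the $V_j$. Its probability is at least

$$(1-|J|)^n\,\frac1{n+1}\exp\Big\{-n\delta\log\frac\delta p-n(1-\delta)\log\frac{1-\delta}{1-p}\Big\}.$$

Since $|J|+p-\delta=o(\delta)$, this equals $\exp\{-n\delta(\log(1+1/h)+o(1))\}$.

Conditionally on the event, $Q_n\to Q$ and $G_n\to G$ in probability. Moreover, $\delta\log(k\delta)\to\varepsilon''$. Lemma 4, applied along almost surely convergent subsequences, shows that the conditional probability of $T_n>I+\varepsilon$ tends to 1. Let $h\to G_0$ and $\varepsilon''\to\varepsilon$.

*Part* (iii). Put $\gamma_n=\beta_k(\varepsilon')$. By Lemma 5, $\gamma_n=o(1/\log k)$ and $n\gamma_n\to\infty$. Lemma 2(a) yields

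$$P(\Lambda_n\ge\gamma_n)\le\exp\{-(1-o(1))n\gamma_n\}.$$

If $\Lambda_n<\gamma_n$, then $\sum_{\text{long}}G(C_i)\log\xi_i<\varepsilon'$ by (2.6). Given such a first sample, $nS_n/\log k$ is a sum of independent $[0,1]$-valued variables with total mean less than $n\varepsilon'/\log k$. By Chernoff's bound, $S_n>(\varepsilon+\varepsilon')/2$ has conditional probability at most $\exp(-cn/\log k)$, where $c=c(\varepsilon,\varepsilon')>0$. This is negligible, and Lemma 3 gives the first inequality in (iii).

For the second, choose a family $\mathcal J_n$ admissible in (2.6) for $\varepsilon''$, whose union $A$ satisfies $|A|\sim\beta_k(\varepsilon'')$. The event that $A$ contains no $U_j$ has probability $\exp\{-(1+o(1))n\beta_k(\varepsilon'')\}$. Conditionally on it, $Q_n\to Q$, $G_n\to G$ and $G_n(A)\to0$ in probability. From $x\log(x/y)\ge-y$ we get

$$\sum_JG_n(J)\log(kG_n(J))\ge\sum_JG_n(J)\log(k|J|)-|A| .$$

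The last sum has mean $m\ge\varepsilon''$ and variance at most $m(\log k)/n$, so it is at least $\varepsilon''-o_P(1)$. By Lemma 4, the conditional probability of $T_n>I+\varepsilon$ tends to 1. This proves (iii). Together with Lemma 5 it also proves (ii) for unbounded $g$.

*Part* (iv). Pairs of laws on $[0,1]$ form a compact metrizable space, on which $D$ and $\mathrm{KL}$ are convex and lower semicontinuous. So $R$ is convex and its infimum is attained. In particular, $R(t)>0$ for $t<I$. Taking $\mu=\nu$ with density proportional to $\sqrt g$ gives $R(t)\le-2\log\int\sqrt g<\infty$. Thus $R$ is continuous on $(0,\infty)$.

Let $\Gamma_m$ be the closure of the set of all values of $(Q_n,G_n)$, $n\ge m$, for which $T_n\le t$. Sanov's theorem for two independent samples gives

$$\limsup n^{-1}\log P(T_n\le t)\le-\inf_{\Gamma_m}D .$$

By compactness, these infima increase to the infimum over $\bigcap\Gamma_m$. If $(\mu,\nu)$ belongs to this intersection and $D(\mu,\nu)<\infty$, then $\mu$ is atomless, and Lemma 4 gives $\mathrm{KL}(\nu,\mu)\le t$. The upper limit is therefore at most $-R(t)$.

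Conversely, if $P'\ll P$ and $L=\log(dP'/dP)$, then for every event $\mathcal A$ and every $x$

$$P(\mathcal A)\ge e^{-x}P'(\mathcal A\cap\{L\le x\}). \tag{2.7}$$

Let $D(\mu,\nu)<\infty$ and $\mathrm{KL}(\nu,\mu)<t$. Under $P'$, let the $U_j$ and $V_j$ be independent samples from $\mu$ and $\nu$. Then $P'(T_n\le t)\to1$ by (i), and $L/n\to D(\mu,\nu)$ in $P'$-probability. So the lower limit is at least $-D(\mu,\nu)$. Optimizing and using the continuity of $R$, we obtain the bound $-R(t)$. ∎

Remark 2.2. For monotone $g$, the infimum defining $N$ is attained by an interval at one end of $[0,1]$. Lemma 5 then gives $\beta_k(\varepsilon)\le N(\varepsilon''/\log k)$ for $\varepsilon''>\varepsilon$ and large $k$. So $\beta_k(x)$ may be replaced by $N(x/\log k)$ in (iii). If, in addition, $N$ varies regularly at 0, then

$$-\log P(|\widehat{\mathrm{KL}}-I|>\varepsilon)\sim nN(\varepsilon/\log k).$$

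For $F_2=F_1^\alpha$ with $0<\alpha<1$, the right-hand side is $n(\varepsilon/\log k)^{1/\alpha}$. For normal laws with unit variance and means at distance $d>0$, it is $n\Phi\big(\Phi^{-1}(\varepsilon/\log k)-d\big)$, where $\Phi$ is the standard normal distribution function.

Remark 2.3. Neither condition on $k$ can be dropped. If $k$ is constant along a subsequence, then along it $T_n$ tends to the entropy of the binned density, which is less than $I$ for $g(u)=2u$.

Suppose instead that $k\ge cn$ along a subsequence, and let $F_1=F_2$. Each cell consists of at most $1+1/c$ spacings of the first sample. The probability that $d$ given spacings contain no $Y_j$ tends to $2^{-d}$. So the proportion $\pi_n$ of empty cells has expectation bounded away from 0. Since $T_n\ge-\log(1-\pi_n)$, consistency fails.

**3. Moderate deviations.** We now let the error depend on $n$. In this section $g$ has finite total variation $\mathrm{TV}(g)$. We take the version which is right-continuous on $[0,1)$ and left-continuous at 1, so that $\sup g=G_0$. Put

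$$\sigma_1^2=\operatorname{Var}g(U_1),\qquad\sigma_2^2=\operatorname{Var}\log g(V_1),\qquad\sigma^2=\sigma_1^2+\sigma_2^2 .$$

The quantity $\sigma^2$ is the variance in the central limit theorems of [4] and [8] for other estimators of $I$.

Write $p_i=G(C_i)$. Let $\xi$ and $\bar g$ be the functions equal to $\xi_i$ and $p_i/|C_i|$ on $C_i$. For every $w$ of bounded variation,

$$\Big|\int w/\xi-\int w\,dQ_n\Big|\le\mathrm{TV}(w)/k. \tag{3.1}$$

Indeed, the first integral is the mean of the $k$ cell averages of $w$. The second is $\int_0^1w(U_{(\lceil nt\rceil)})\,dt$, and $U_{(\lceil nt\rceil)}$ lies in the closure of $C_i$ for $t\in A_i$.

LEMMA 6. *Let $k\log k=o(n)$, and fix $B>0$. Let the pair $(F_1,F_2)$ depend on $n$, with grade density $g_n$, information number $I_n$ and $\mathrm{TV}(g_n)\le v_n$. Then*

$$T_n-I_n=O_P\Big(\frac{v_n}k+\frac kn+\frac{\log(2+v_n)}{\sqrt n}\Big)+o_P(1)\int(g_n-B)_+ .$$

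Proof. We drop the index of $g_n$. By (2.2), $\max|\xi_i-1|\to0$ in probability, so we may assume that this maximum is at most $1/2$. We have

$$T_n-I_n=\mathrm{KL}(\hat p,p)+\sum_i(\hat p_i-p_i)\log(kp_i)-\int g\log(g/\bar g)+\int g\log\xi .$$

The first term is $O_P(k/n)$ by (2.4). Given the first sample, the second is centred. Since $kp_i\le2(1+v_n)$, its conditional variance is at most

$$n^{-1}\sum_ip_i\log^2(kp_i)\le n^{-1}\big(1+\log^2(2+2v_n)\big).$$

For the third term, $\log x\le x-1$ gives

$$0\le\int g\log(g/\bar g)\le\sum_i|C_i|\operatorname{osc}_{C_i}g\le2v_n/k .$$

In the last term write $g=w+(g-B)_+$, where $w=\min(g,B)$. The second summand contributes $o_P(1)\int(g-B)_+$. By (3.1) and (2.2),

$$\int w\log\xi=\int w(1-1/\xi)+O\Big(\frac1k\sum_i(\xi_i-1)^2\Big)=O_P\Big(\frac1{\sqrt n}+\frac{v_n}k+\frac kn\Big).\qquad∎$$

Next we construct the alternatives to be used in (2.7).

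LEMMA 7. *Fix $g$ of bounded variation. Let $\theta,\delta\ge0$ and $v$ depend on $n$, with $\theta,\delta\to0$, $v\to\infty$ and $n(\theta^2+\delta)\to\infty$. There are laws $\mu\ll Q$ and $\nu\ll G$, depending on $n$, with the following properties.*

(a) *$\mathrm{KL}(\nu,\mu)=I+\theta\sigma^2+\delta\log v+o(\theta+\delta\log v)$.*

(b) *Under $P'=\mu^n\otimes\nu^n$, the log-likelihood ratio $L$ of $P'$ with respect to $Q^n\otimes G^n$ satisfies*

$$L/n=\theta^2\sigma^2/2+\kappa\delta+o_P(\theta^2+\delta).$$

(c) *The grade density $g_n$ of $\nu$ with respect to $\mu$ has total variation $O(v)$, and $O(1)$ when $\delta=0$. For a fixed $B$ we have $\int(g_n-B)_+=O(\delta)$.*

Proof. The number $G_0$ is a one-sided limit of $g$ at some point. So there are intervals $J$ of length $\delta/(1+G_0)$ on which $g=G_0+o(1)$ uniformly. We take $J$ empty if $\delta=0$. Let $\mu$ and $\nu$ have the densities

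$$Z_1^{-1}e^{\theta(1-g)}v^{-\mathbf 1_J}\qquad\text{and}\qquad Z_2^{-1}g^{1+\theta}e^{\kappa\mathbf 1_J},$$

where $Z_1,Z_2$ are normalizing constants. Since $e^\kappa-1=1/G_0$, Taylor expansion gives

$$\log Z_1=\tfrac12\theta^2\sigma_1^2-|J|+o(\theta^2+\delta),\qquad \log Z_2=\theta I+\tfrac12\theta^2\sigma_2^2+|J|+o(\theta^2+\delta),$$

$$\int(1-g)\,d\mu=\theta\sigma_1^2+O(\theta^2+\delta),\qquad\int\log g\,d\nu=I+\theta\sigma_2^2+O(\theta^2+\delta).$$

Moreover, $\int(g-1)\,d\nu\to\sigma_1^2$, $\nu(J)=\delta(1+o(1))$ and $\mu(J)=O(\delta/v)$. Integrating

$$\log\frac{d\nu}{d\mu}=(1+\theta)\log g+\theta(g-1)+(\kappa+\log v)\mathbf 1_J+\log Z_1-\log Z_2$$

with respect to $\nu$, we obtain (a). The same expansions show that, under $P'$,

$$L=\sum_j\big[\theta(1-g(U_j))-\mathbf 1_J(U_j)\log v+\theta\log g(V_j)+\kappa\mathbf 1_J(V_j)\big]-n\log(Z_1Z_2)$$

has mean $n\{\theta^2\sigma^2/2+\kappa\delta+o(\theta^2+\delta)\}$ and variance $O(n(\theta^2+\delta))$. This gives (b).

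Finally, $g_n$ arises from $d\nu/d\mu$ by an increasing change of variable. The latter function is the product of $(ve^\kappa)^{\mathbf 1_J}$ and a function whose supremum and variation are $O(1)$. This gives the bounds on the variation, and $\int(g_n-B)_+\le\nu(J)$ for large $B$. ∎

For $\sigma>0$ put $\tau=\kappa/\log k$ and

$$H_n(\varepsilon)=\max_{0\le\theta\le\tau}\Big(\theta\varepsilon-\frac{\theta^2\sigma^2}2\Big)=\begin{cases}\varepsilon^2/(2\sigma^2)&\text{if }\varepsilon\le\sigma^2\tau,\\ \tau\varepsilon-\sigma^2\tau^2/2&\text{if }\varepsilon>\sigma^2\tau.\end{cases}$$

THEOREM 3.1. *Let $F_1\ne F_2$, let $g$ have bounded variation, and assume* (1.2) *and $k\log k=o(n)$. Let $(\varepsilon_n)$ be a bounded positive sequence with $1/k+k/n+|\varphi(a_n)|=o(\varepsilon_n)$. Then*

$$\log P(\widehat{\mathrm{KL}}>I+\varepsilon_n)\sim-nH_n(\varepsilon_n).$$

Remark 3.1. For $k\asymp\sqrt n$ and $a_n=0$, the theorem covers all bounded errors with $\sqrt n\,\varepsilon_n\to\infty$. The exponent is Gaussian up to the point $\sigma^2\kappa/\log k$ and affine beyond it.

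Proof. Write $\varepsilon=\varepsilon_n$, $H=H_n(\varepsilon)$ and $\theta^*=\min(\varepsilon/\sigma^2,\tau)$. Then $\theta^*\to0$, $\theta^*\varepsilon/2\le H\le\theta^*\varepsilon$ and $nH\to\infty$. For $x>0$ the ratio $H_n(x\varepsilon)/H$ lies between $x$ and $x^2$. So small relative changes of $\varepsilon$ are harmless, and by (1.3) we may work with $T_n$.

*Lower bound.* Apply Lemma 7 with

$$\theta=\theta^*,\qquad\delta=(\varepsilon-\theta^*\sigma^2)/\log k,\qquad v=k/\log^2k .$$

Then $\mathrm{KL}(\nu,\mu)=I+\varepsilon+o(\varepsilon)$ and $L=nH(1+o_P(1))$. If $\delta>0$, then $\varepsilon>\sigma^2\kappa/\log k$. Hence, whether or not $\delta=0$, Lemmas 6 and 7(c) give $T_n=I+\varepsilon+o_P(\varepsilon)$ under $P'$. By (2.7),

$$P(T_n>I+(1-\eta)\varepsilon)\ge e^{-(1+o(1))nH}\qquad\text{for every }\eta\in(0,1).$$

Replace $\varepsilon$ by $\varepsilon/(1-\eta)$ and let $\eta\to0$.

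*Upper bound.* We use the decomposition

$$T_n=\mathrm{KL}(\hat p,p)+\int\log(\bar g/g)\,dG_n+Z,\qquad Z=\int\log(g\xi)\,dG_n .$$

The first term exceeds $\eta\varepsilon$ with probability at most $2^ke^{-n\eta\varepsilon/2}$. Since $\int(\bar g/g)\,dG\le1$, the second does so with probability at most $e^{-n\eta\varepsilon}$. Both bounds are negligible, because $k=o(n\varepsilon)$ and $H=o(\varepsilon)$.

Fix $0<r<1$. Put $\theta=r\theta^*$, $m=\int g^{1+\theta}\ge1$ and $w=g^{1+\theta}/m$. Then $w$ is a probability density, $w\to g$ uniformly, and $\mathrm{TV}(w)=O(1)$. Given the first sample, $e^{n\theta Z}$ has expectation

$$m^n\Big(\int w\xi^\theta\Big)^n\le m^n\exp\Big\{n\int w(\xi^\theta-1)\Big\}.$$

Let $\psi(y)=y^{1+\theta}-y-\theta(y-1)\ge0$ and $f=G_0^{1+\theta}\psi$. Since $\xi^\theta-1=\theta(1-1/\xi)+\psi(\xi)/\xi$, (3.1) gives

$$n\int w(\xi^\theta-1)\le\theta\sum_j(1-w(U_j))+O(\theta\ell)+\ell\sum_if(\xi_i).$$

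Let $\mathrm E^*$ denote expectation when the $U_j$ are i.i.d. with density proportional to $e^{\theta(1-w)}$. Expanding $\log m$ and $\log\int e^{\theta(1-w)}$, we obtain

$$\log\mathrm Ee^{n\theta(Z-I)}\le\tfrac12n\theta^2(\sigma^2+o(1))+O(\theta\ell)+\log\mathrm E^*\exp\Big\{\ell\sum_if(\xi_i)\Big\}. \tag{3.2}$$

We claim that the last term is $O(n\theta^3+k\theta)$. The new density is $1+O(\theta)$ uniformly. Its probability integral transform shows that $\xi_i=\xi_i'(1+O(\theta))$, where $(\xi_i')$ has the original law of $(\xi_i)$.

We need two bounds on $f$. From $\psi(1)=\psi'(1)=0$ and $\psi''(y)\le2\theta\max(1,1/y)$ we get $\psi(y)\le2\theta(y-1)^2$. For $1\le y\le k$ we also have

$$\psi(y)\le y(k^\theta-1)\le y\big((1+1/G_0)^r-1\big)\le ry/G_0 .$$

Choose $r<r'<r''<1$, and $B\ge2$ such that $y-1-\log y\ge r''y$ for $y\ge B$. Since $\xi_i\le k$, there is a constant $C$ such that, for large $n$,

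$$f(\xi_i)\le C\theta^3+f_1(\xi_i')+f_2(\xi_i')+f_3(\xi_i'),$$

with the monotone functions

$$f_1(y)=C\theta(1-y)_+^2,\qquad f_2(y)=C\theta(\min(y,B)-1)_+^2,\qquad f_3(y)=\min(C\theta y^2,r'y)\mathbf 1\{y>B\}.$$

Take Hölder exponents $q_1,q_2,q_3$ with $q_3r'<r''$. For $j=1,2$, (2.2) gives $\mathrm Ee^{q_j\ell f_j(\xi_i')}-1=O(\theta)$. For $j=3$, (2.1) gives

$$\mathrm Ee^{q_3\ell f_3(\xi_i')}-1\le Cq_3\theta\ell\,\mathrm E\big[\xi_i'^{\,2}e^{q_3r'\ell\xi_i'};\ \xi_i'>B\big]=o(\theta).$$

Hölder's inequality and (2.3) prove the claim.

All the error terms in (3.2) are now $o(n\theta\varepsilon)$, and hence $o(nH)$. By Markov's inequality,

$$\log P\big(Z>I+(1-2\eta)\varepsilon\big)\le-n\big\{(1-2\eta)\theta\varepsilon-\theta^2\sigma^2/2\big\}+o(nH).$$

It remains to let $r\to1$ and $\eta\to0$. ∎

**4. Optimality of the exponents.** We finally compare $\widehat{\mathrm{KL}}$ with an arbitrary estimator $W_n$ based on the two samples, not necessarily through their ranks. Consistency here means convergence in probability.

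THEOREM 4.1. (a) *If $W_n$ is consistent at every pair with finite information number, then at every pair and for $0<t<I$*

$$\liminf n^{-1}\log P(W_n\le t)\ge-R(t).$$

(b) *If $W_n$ is consistent at every pair with bounded grade density, then at every such pair and for every $\varepsilon>0$*

$$n^{-1}\log P(W_n>I+\varepsilon)\to0 .$$

(c) *Let $v_n\to\infty$ and $v_n\log v_n=o(n)$. Suppose that $W_n$ is consistent uniformly over the pairs with $\mathrm{TV}(g)\le v_n$. Then at every pair with $g$ of bounded variation and for every $\varepsilon>0$*

$$\liminf\frac{\log v_n}{n}\log P(W_n>I+\varepsilon)\ge-\kappa\varepsilon .$$

*If $k/v_n\to\infty$, $\log k\sim\log v_n$ and $k\log k=o(n)$, then $\widehat{\mathrm{KL}}$ is uniformly consistent in this sense and attains the bound.*

Proof. The strictly increasing map $F_1^{-1}$ carries alternatives on $[0,1]$ to alternatives on the line. It preserves information numbers, grade densities and likelihood ratios. So we may argue on $[0,1]$.

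(a) The lower bound in Theorem 2.1(iv) used no property of $T_n$ other than consistency.

(b) Take an interval $J$ with $G(J)>0$ and $|J|<1$. Let $\nu=G$, and let $\mu$ have density $v^{-\mathbf 1_J}/Z_1$, where $1-|J|\le Z_1\le1$. This pair has a bounded grade density. Its information number $I+G(J)\log v+\log Z_1$ exceeds $I+\varepsilon$ for a large fixed $v$. The likelihood ratio is at most $(1-|J|)^{-n}$, so

$$P(W_n>I+\varepsilon)\ge(1-|J|)^n(1-o(1)).$$

The interval can be taken arbitrarily short.

(c) Let $\varepsilon''>\varepsilon$. Apply Lemma 7 with $\theta=0$, $\delta=\varepsilon''/\log v_n$ and $v=v_n/C$. For a large constant $C$ the alternatives satisfy $\mathrm{TV}(g_n)\le v_n$, and their information numbers tend to $I+\varepsilon''$. Thus $P'(W_n>I+\varepsilon)\to1$. The bound follows from (2.7) and Lemma 7(b), on letting $\varepsilon''\to\varepsilon$. The assertions about $\widehat{\mathrm{KL}}$ follow from Lemma 6, (1.3) and Theorem 2.1(ii). ∎

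Remark 4.1. By (a), the exponent in Theorem 2.1(iv) is the best possible for an estimator that is consistent whenever $I<\infty$. By (b), an estimator that is consistent for all bounded grade densities, the setting of [11], cannot be exponentially consistent at any of them. On the other hand, (1.1) shows that in this setting $\widehat{\mathrm{KL}}$ reaches any prescribed speed $o(n)$ if $k$ grows slowly enough.
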